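# Hilbert Embeddings of Transportation Distances on the Circle for Arbitrary Increasing Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the increasing ground costs for which optimal transport on the circle, or on the line, is equivalent to a squared Euclidean distance between feature vectors computed separately from each distribution. The cost is $h(d(x,y))$, where $d$ is the geodesic distance and $h$ is nondecreasing. No convexity or concavity is assumed. We prove that the best constant in such an equivalence is $\sup_{s\le t}s^2h(t)/(t^2h(s))$, up to a universal factor. Thus the only obstruction is the one already visible on Dirac masses. The result follows from a geometric theorem: the quadratic Wasserstein space over any curve of $B$-bounded turning, in particular over any quasicircle, embeds into Hilbert space with distortion $O(B)$.

## 1 Introduction

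For probability distributions $f,g$ and a ground cost $c$, the Monge–Kantorovich cost is
$$\mathrm{MK}_c(f,g)=\inf_{\pi}\iint c(x,y)\,d\pi(x,y),$$
where $\pi$ ranges over the couplings of $f$ and $g$ [Vil].

Delon, Rabin and Gousseau [DRG] studied this quantity for circular histograms, such as those of hue or of gradient orientation. For convex costs they reduced it to transport on the line by cutting the circle. Their experiments show that convex costs tolerate shifts of the modes of a histogram, while concave costs tolerate changes in their weights. They also discuss whether transport is worth using in place of a bin-to-bin distance.

This suggests using costs that are convex at some scales and concave at others. It also suggests a precise form of their question. *For which costs is transport itself a bin-to-bin distance, after a change of representation?* We look for a map $\Phi$ into a Hilbert space such that $\|\Phi(f)-\Phi(g)\|^2$ is comparable to $\mathrm{MK}_c(f,g)$ for all $f,g$. Such a map is what kernel methods and Euclidean indexing require.

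Two kinds of positive answers are known. On the line with $c=d^2$, the quantile function is an isometry into $L^2$. When $c$ is itself a distance, $\mathrm{MK}_c$ is a norm of $f-g$, and one can look for an embedding into $L^1$, whose distance is a squared Hilbert distance. This succeeds for $c=d^\lambda$ with $\lambda<1$ [SJ, LA]. The closest result to ours is that of Freeman and Gartland [FG], who prove that the Kantorovich–Rubinstein space of every quasiarc is isomorphic to an $L^1$ space.

For other costs, the linearizations in use depend on a reference measure [LCOT, LOPT], and we know of no uniform two-sided estimate for them. On the circle an isometry is already impossible for $c=d^2$ [GRS]. In higher dimension there are strong obstructions. The planar Earth Mover's Distance does not embed into $L^1$ [NS], and the quadratic Wasserstein space over $\mathbb R^3$ does not embed even coarsely into Hilbert space [ANN]. Bi-Hölder embeddings exist under moment bounds [LM].

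We answer the question in dimension one for every nondecreasing cost, with the best constant determined up to a universal factor.

***Outline.*** Section 2 states the results and gives the idea of the proof. Section 3 lists consequences for histogram comparison. Section 4 explains why two simpler approaches fail. The complete proofs are in Appendix A.

## 2 The transportation problem with an arbitrary increasing cost

### 2.1 Definitions

Let $\Omega$ be the circle, the real line, or a set of $N$ equally spaced bins on the circle or on a segment. Let $h$ be nondecreasing, with $h(0)=0$ and $0<h(t)<\infty$ for $t>0$. We write $\mathrm{MK}_h$ for the transportation cost with $c=h(d)$. On the line we consider only measures with $\int h(|x|)\,df(x)<\infty$.

Let $K(h)$ be the infimum of the constants $K$ for which some map $\Phi$ into a Hilbert space satisfies
$$\mathrm{MK}_h(f,g)\le\|\Phi(f)-\Phi(g)\|^2\le K\,\mathrm{MK}_h(f,g)\qquad\text{for all }f,g.\tag{1}$$
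Set
$$\kappa(h)=\sup_{s\le t}\frac{h(t)/t^2}{h(s)/s^2}\in[1,\infty],$$
where $s$ and $t$ range over the nonzero distances between points of $\Omega$.

### 2.2 The costs that admit a bin-to-bin representation

**Theorem 1.** *There is a universal constant $C$ such that, for all $\Omega$ and $h$ as above,*
$$\tfrac14\,\kappa(h)\le K(h)\le C\,\kappa(h).$$

The upper bound does not depend on invariance under rotations. A *curve* is a metric space $(\Gamma,\rho)$ homeomorphic to a circle or a segment. It has *$B$-bounded turning* if any two points $x,y$ are joined by a subarc of diameter at most $B\rho(x,y)$. Quasicircles, such as the von Koch snowflake, are examples. We assume neither rectifiability nor a doubling property.

**Theorem 2.** *For every curve $(\Gamma,\rho)$ of $B$-bounded turning, there is a map $\Phi$ from the probability measures on $\Gamma$ into a Hilbert space such that*
$$\mathrm{MK}_{\rho^2}(f,g)\le\|\Phi(f)-\Phi(g)\|^2\le CB^2\,\mathrm{MK}_{\rho^2}(f,g),$$
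*where $C$ is universal.*

***Idea of the proof.*** For a convex cost on the circle, [DRG, DSS] give
$$\mathrm{MK}_h(f,g)=\inf_\alpha\int_0^1h\big(|F^{-1}-(G-\alpha)^{-1}|\big),$$
where $F,G$ are the cumulative distribution functions. One offset $\alpha$ serves the whole circle. For a general cost, mass may jump over an arc, which changes the offset inside that arc. We therefore give its own offset to each arc of a multiscale subdivision. The transportation cost is then equivalent to an infimum, over all offsets, of local quadratic terms plus a total variation on a tree (Proposition 1).

The main task is to remove this infimum. We first find coordinates on which an offset acts by rotations of frequencies $1,M,M^2,\dots$ (Proposition 2). At each frequency we send these coordinates toward the root of the tree, treating the coefficients of the total variation as capacities. Where the flow overflows, we record the overflowing vector modulo its phase. Its $M$-th tensor power is passed on to the next frequency. This prevents the same displacement from being counted once per frequency, and gives a constant independent of the number of scales (Proposition 3).

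### 2.3 Some particular costs

One has $\kappa(h)=1$ whenever $h(t)/t^2$ is nonincreasing. A single constant therefore serves for all the following costs, whatever their scale parameter and the number of bins:

- the concave costs, including the exponential and thresholded costs discussed in [DRG];
- the powers $t^\lambda$ with $0<\lambda\le2$, and their thresholded versions;
- costs that are convex near zero and concave far away, such as $\log(1+t^2)$ and $\min(t^2,\sqrt t)$;
- every smooth cost whose logarithmic slope $th'(t)/h(t)$ stays in $[0,2]$, however often it oscillates.

For $h(t)=t^\lambda$ with $\lambda>2$, on $N$ bins, $K(h)$ has order $N^{\lambda-2}$.

Theorem 2 applies to the metric $\rho^{p/2}$ for $0<p\le 2$, so it also covers all costs $\rho^p$ in that range.

## 3 Applications to histogram comparison

Suppose that $\kappa(h)<\infty$, and let $\Phi$ satisfy (1) with $K=O(\kappa(h))$.

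***Kernels.*** For every $\gamma>0$, the kernel $\exp(-\gamma\|\Phi(f)-\Phi(g)\|^2)$ is positive definite. It lies between $e^{-K\gamma\mathrm{MK}_h}$ and $e^{-\gamma\mathrm{MK}_h}$.

***Retrieval.*** By the Johnson–Lindenstrauss lemma [JL], any $n$ histograms can be replaced by vectors with $O(\log n)$ coordinates whose squared Euclidean distances approximate $\mathrm{MK}_h$ within a factor $2K$. Neither quantity depends on the number of bins when $\kappa(h)$ is bounded.

***Descriptors.*** Property (1) is preserved under sums of costs. It therefore holds, with the same constant, for descriptors made of several circular histograms and compared by adding their transportation costs.

These are existence statements. Our constant $C$ is large, and we make no claim about the time needed to compute $\Phi$.

## 4 Could the embedding be obtained more simply?

***Cuts and reference measures.*** A fixed cut, a random cut, or transport from a reference measure assigns to each $f$ a random variable $X_f$ of law $f$, all on one probability space. Suppose that $\mathbb E\,h(d(X_f,X_g))\le K\,\mathrm{MK}_h(f,g)$ on the circle of perimeter one. For $n\ge2$, consider
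$$f_j=\tfrac12\big(\delta_{j/2n}+\delta_{j/2n+1/2}\big),\qquad 0\le j\le n.$$
Since $f_n=f_0$, one of the steps from $X_{f_j}$ to $X_{f_{j+1}}$ must have length at least $1/4$. Thus $h(1/4)\le Knh(1/2n)$. No finite $K$ exists if $h(t)=o(t)$ at zero. Obstructions of this kind are studied by Li and Anantharam [LA].

***Superposition of simple costs.*** Decomposing $h$ into thresholded costs does not decompose $\mathrm{MK}_h$, even up to constants. For instance, $t=\frac12\int_0^\infty h_T(t)\,dT$ with $h_T(t)=\min(t^2/T^2,1)$. If $f,g$ are uniform on $[0,1]$ and $[\varepsilon,1+\varepsilon]$, their transportation cost for $h(t)=t$ is $\varepsilon$. However,
$$\frac12\int_0^\infty\mathrm{MK}_{h_T}(f,g)\,dT\le\frac12\int_0^\infty\min(\varepsilon^2/T^2,\varepsilon)\,dT=\varepsilon^{3/2}.$$
This is why the proof treats all scales of the cost together.

## 5 Conclusion

For increasing costs in dimension one, the space of all distributions embeds into Hilbert space as well as the ground space does, up to a universal factor. Convexity and concavity play no role in this criterion. It remains to find a feature map with a small constant that can be computed quickly, and to decide whether $\mathrm{MK}_{\rho^p}^{1/p}$ embeds into $L^p$ for $p>2$ on every curve of bounded turning.

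## A Appendix: Proofs of Theorems 1 and 2

### A.1 Introduction

Let $\mathbb T=\mathbb R/\mathbb Z$ and $e(t)=e^{2\pi it}$. In this appendix, $\|t\|$ is the distance from $t$ to $\mathbb Z$, and $|\cdot|$ is the norm of a complex Hilbert space. Fix
$$M=2^{13},\qquad m_k=M^{-k}.$$
The constants in $\lesssim$ and $\asymp$ are universal. We use the elementary inequality
$$|y|\,\Big|\frac{y}{|y|}-\frac{y'}{|y'|}\Big|\le2|y-y'|.\tag{2}$$

We also use a standard compactness principle. A two-sided estimate such as (1) holds on a set as soon as it holds on each finite subset, with the same constants and arbitrarily small additive errors. Indeed, one normalizes the maps to vanish at a base point and takes an ultraproduct of the Hilbert spaces.

A *network* is a finite rooted tree $V$. Each vertex $v$ other than the root has a parent $v^+$ and a capacity $b_v>0$. The root has capacity zero. For $\psi\in\mathbb T^V$, put
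$$\mathrm{TV}(\psi)=\sum_{v\ne\mathrm{root}}b_v\|\psi_v-\psi_{v^+}\|.$$

A probability measure $\sigma$ on $\mathbb T$ is *short* if it is carried by an arc of length $1/16$. Its translate by $\alpha$ is $\sigma^\alpha$. We write
$$\hat\sigma(\eta)=\int e(\eta t)\,d\sigma(t),\qquad x(\sigma)=\big(\hat\sigma(\eta)/\eta\big)_{\eta\ge1}\in\ell^2.$$

Several ingredients have precedents. The subdivision of the curve follows the ideas of Herron and Meyer [HM], also used in [FG]. Proportional routing in a tree is related to the sparsifiers of [GR]. The map $Y\mapsto Y\otimes\bar Y/|Y|$ is familiar from phase retrieval [CIM]. Lemma 5 is in the spirit of the weak-type estimates for functions of bounded variation in [CDDD].

### A.2 Preliminary results

#### A.2.1 From the curve to a network

**Proposition 1.** *Let $\Gamma$ be a closed curve of diameter one and $B$-bounded turning. There is a countable set $Z\subset\Gamma$ with the following property. For each $J$ there are a network $V$, weights $a_v>0$, and maps $f\mapsto\sigma_v(f)$ into the short measures, such that*
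$$D_J(f,g)=\inf_{\psi\in\mathbb T^V}\Big\{\sum_va_v\big|x(\sigma_v(f))-x(\sigma_v(g)^{\psi_v})\big|^2+\mathrm{TV}(\psi)\Big\}$$
*satisfies*
$$D_J(f,g)\lesssim B^2\,\mathrm{MK}_{\rho^2}(f,g),\qquad \mathrm{MK}_{\rho^2}(f,g)\lesssim D_J(f,g)+4^{-J}$$
*whenever $f=\frac1P\sum_{i=1}^P\delta_{x_i}$ and $g=\frac1P\sum_{i=1}^P\delta_{y_i}$ have no atom in $Z$.*

**Proof.** *The subdivision.* Parametrize $\Gamma$ by $\mathbb R/\mathbb Z$, and measure all diameters with $\rho$. The only interval of level $0$ is $[0,1]$. Every interval of level $j$ will have diameter in $[2^{-j},2^{1-j}]$.

To subdivide such an interval, cut off successive intervals of diameter $2^{-j-1}$ from the left. When the remainder has smaller diameter, join it to the last one. This terminates by uniform continuity and gives at least two *pieces*, which are intervals of level $j+1$. Let $Z$ be the set of all endpoints.

Write $I=[l_I,r_I]$, and let $j(I)$ be its level. Let $\lambda_I$ be the nonatomic probability measure on $I$ obtained by sharing mass equally among the pieces at each subdivision.

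Call $I$ a *top* if it has level $0$ or is one of at least three pieces of an interval. Let $\mathrm{top}(I)$ be the smallest top containing $I$, and put
$$\ell(I)=j(I)-j(\mathrm{top}(I)),\qquad a_I=4^{-j(I)}2^{-\ell(I)}.$$
For each interval $A$ of the subdivision,
$$\sum_{I\supset A}a_I\lambda_I(A)^2\lesssim4^{-j(A)}.\tag{3}$$
Indeed, suppose that $n$ of the subdivisions leading from $I$ to $A$ have at least three pieces. Then $\lambda_I(A)\le2^{j(I)-j(A)}(2/3)^n$. The intervals $I$ with a given $n$ have distinct values of $\ell(I)$, and (3) follows.

The vertices of $V$ are the intervals of level at most $J$. The parent of the first piece of $I$ is $I$. The parent of any other piece is the piece immediately to its left. Except at the root, $b_I=4^{-j(I)}$.

Let $F(y)=f([0,y))/16$, extended by $F(y+1)=F(y)+1/16$, and define $G$ likewise. Let $\sigma_I(f)$ be the image of $\lambda_I$ under $F$. Put
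$$X_I(t)=\lambda_I\{F\le t\},\quad X'_I(t)=\lambda_I\{G\le t\},\quad d_I(\alpha)=\int_{\mathbb R}|X_I(t)-X'_I(t-\alpha)|^2dt.$$
For $|\alpha|\le1/4$, the integrand is supported in an interval of length less than $1/2$. Parseval's identity and Cauchy–Schwarz then give
$$d_I(\alpha)\asymp|x(\sigma_I(f))-x(\sigma_I(g)^\alpha)|^2.$$
For $\|\alpha\|>1/4$, the right side is $\gtrsim1$ because of its first coordinate. Folding $\mathbb T$ onto $[-1/4,1/4]$ is a $1$-Lipschitz operation. Hence
$$D_J\asymp\inf_{\psi\in[-1/4,1/4]^V}\Big\{\sum_Ia_Id_I(\psi_I)+\mathrm{TV}(\psi)\Big\}.\tag{4}$$

*From a matching to offsets.* Number the atoms so that $x_i\mapsto y_i$ is optimal, and put $\varepsilon=1/(16P)$. Let $\gamma_i$ be an oriented arc from $x_i$ to $y_i$ of diameter at most $B\rho(x_i,y_i)$. Let $\varphi_i$ be its indicator multiplied by the sign of its orientation. Away from the atoms,
$$F-G=\varepsilon\sum_i(\varphi_i-\varphi_i(0)).$$
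Let $j_i$ be the least $j\ge0$ with $\operatorname{diam}\gamma_i\ge2^{-j}$. Pairs with $x_i=y_i$ have $j_i=\infty$ and contribute nothing below. Define
$$\psi_I=\varepsilon\sum_{i:\,j_i\le j(I)}\varphi_i(l_I)-\varepsilon\sum_i\varphi_i(0),$$
so that $|\psi_I|\le1/8$.

If $j_i\ge1$, the arc $\gamma_i$ contains no interval of level $j_i-1$. It therefore contains at most one endpoint of that level and is covered by two intervals of that level. It follows that pair $i$ changes $\psi$ across at most three edges at each level $j\ge j_i$, and across no other edge. Thus $\mathrm{TV}(\psi)\lesssim\varepsilon\sum_i4^{-j_i}$.

Fix $I$, and make the following moves of mass $\varepsilon$ inside $I$.

- If $j_i>j(I)$, move along each component of $\gamma_i\cap I$.
- If $j_i\le j(I)$, move from $x_i$ to $r_I$ when $x_i\in I$, and from $r_I$ to $y_i$ when $y_i\in I$.

These moves couple the restrictions of $f/16$ and $g/16$ to $I$, completed by masses at its endpoints. Their net flux is $F-G-\psi_I$. The distribution functions of the two completed measures are therefore $F+c$ and $G+\psi_I+c$ inside $I$, for some constant $c$. In the coordinate $\lambda_I([l_I,\cdot\,])$, their quantile functions are $X_I(t-c)$ and $X'_I(t-c-\psi_I)$.

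The monotone coupling is optimal for the quadratic cost in this coordinate. So $d_I(\psi_I)$ is at most $\varepsilon$ times the sum of the squared $\lambda_I$-lengths of the moves.

Multiply by $a_I$ and sum over $I$. Pair $i$ makes at most two moves at each level $j\ge j_i$, and these contribute $O(\varepsilon4^{-j_i})$ in total. By (3), so do the levels $j<j_i$. Since $2^{-j_i}\le B\rho(x_i,y_i)$, the first estimate follows.

*From offsets to a transport plan.* Fix $\psi$ as in (4). Extend the subdivision periodically to $\mathbb R$. Let $I^\pm$ be the neighbors of $I$ at its level, let $I^*=I^-\cup I\cup I^+$, and let $\mathrm{cl}_I$ be the nearest-point map from $\mathbb R$ to $I^*$.

Define a measure $\nu_j$ on $\Gamma$ by adding, over the intervals $I$ of level $j$, the images of Lebesgue measure on $[F(l_I),F(r_I)]$ under
$$t\longmapsto\mathrm{cl}_I\big(G^{-1}(t-\psi_I)\big)\pmod1.$$
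Let $E_I$ be the measure of the set of these $t$ for which $G^{-1}(t-\psi_I)\notin I^*$. Let $T_j$ be the sum of the absolute increments of $\psi$ between the vertices of level $j$ and their parents. Thus $T_0=0$ and $\mathrm{TV}(\psi)=\sum_j4^{-j}T_j$.

We pass from $\nu_{j-1}$ to $\nu_j$ in two stages. First, for each $I$ of level $j-1$, replace $\psi_I$ by the offsets of its pieces, keeping $\mathrm{cl}_I$. Summed over $I$, the densities of the shifted variable change by at most $2T_j$ in $L^1$. So at most this much mass must move, each part staying within its set $I^*$. Second, replace $\mathrm{cl}_I$ by the maps of the pieces. This moves a mass at most $\sum_{j(A)=j}E_A$. All these moves have length $O(2^{-j})$.

Similarly, passing from $g/16$ to $\nu_0$ moves a mass at most $E_{[0,1]}$. Passing from $\nu_J$ to $f/16$ requires only moves of length $O(2^{-J})$. Glue all these plans. A particle first moved at level $j$ travels a total distance $O(2^{-j})$, so
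$$\mathrm{MK}_{\rho^2}(f,g)\lesssim\mathrm{TV}(\psi)+\sum_I4^{-j(I)}E_I+4^{-J}.\tag{5}$$

Consider the $1$-Lipschitz function
$$\beta_I(\alpha)=(F(l_I)-G(r_I)-\alpha)_++(G(l_I)+\alpha-F(r_I))_+.$$
We have $E_I\le\beta_{I^-}(\psi_I)+\beta_{I^+}(\psi_I)$. The sums $S_j=\sum_{j(I)=j}|\psi_I-\psi_{I^-}|$ satisfy $S_0=0$ and $S_j\le S_{j-1}+2T_j$. Hence $\sum_j4^{-j}S_j\lesssim\mathrm{TV}(\psi)$.

Also,
$$\sum_I4^{-j(I)}|\psi_I-\psi_{\mathrm{top}(I)}|\lesssim\mathrm{TV}(\psi).$$
To see this, telescope along the subdivisions from $\mathrm{top}(I)$ to $I$. Each has two pieces, and the intervals $I\subset A$ having the same top as $A$ satisfy $\sum4^{-j(I)}\le2\cdot4^{-j(A)}$. Consequently
$$\sum_I4^{-j(I)}E_I\lesssim\mathrm{TV}(\psi)+\sum_I4^{-j(I)}\beta_I(\psi_{\mathrm{top}(I)}).$$

Fix a top $W$. In the coordinate given by $\lambda_W$, an interval $I$ with top $W$ is a dyadic interval of length $2^{-\ell(I)}$. It lies between $X_W(t)$ and $X'_W(t-\psi_W)$ for a set of $t$ of measure at least $\beta_I(\psi_W)$. The squared lengths of the dyadic intervals contained in an interval of length $L$ add up to at most $2L^2$. Therefore
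$$\sum_{\mathrm{top}(I)=W}4^{-j(I)}\beta_I(\psi_W)\le2a_Wd_W(\psi_W).$$
Together with (4) and (5), this proves the second estimate. $\square$

#### A.2.2 Lacunary coordinates

A sequence $(z_k)_{k\ge0}$ of nonzero vectors is *admissible* if
$$w^k=m_k\sum_{i\le k}M^{2i}|z_i|^2\tag{6}$$
is nonincreasing in $k$.

**Proposition 2.** *One can associate with each short measure $\sigma$ an admissible sequence $z(\sigma)$ and a Hilbert space vector $S(\sigma)$ such that*
$$z_k(\sigma^\alpha)=e(M^k\alpha)z_k(\sigma),\qquad S(\sigma^\alpha)=S(\sigma),$$
$$|x(\sigma)-x(\sigma')|^2\asymp|z(\sigma)-z(\sigma')|^2+|S(\sigma)-S(\sigma')|^2.$$

The proof rests on a lemma. For a sequence of vectors $y=(y_\eta)_{\eta\ge1}$, let $R_y(\xi)=\sum_{\eta\le\xi}\eta^2|y_\eta|^2$. Call $y$ *regular* if $y_1\ne0$ and $R_y(\xi)/\xi\lesssim R_y(\eta)/\eta$ for all positive integers $\eta\le\xi$.

**Lemma 1.** *For regular $y$ there are unit vectors $\Psi_\xi(y)$, $\xi\ge1$, with the following properties. Multiplying each $y_\eta$ by $e(\eta\alpha)$ multiplies $\Psi_\xi$ by $e(\xi\alpha)$. If $y,y'$ are regular and $\tilde y$ is any sequence with $R_{\tilde y}\lesssim R_y$, then*
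$$\sum_\xi|\tilde y_\xi|^2\,|\Psi_\xi(y)-\Psi_\xi(y')|^2\lesssim|y-y'|^2.$$

**Proof.** Write $R=R_y$. Let $\pi_\xi$ be the law of the larger of two independent samples from the probability $\eta^2|y_\eta|^2/R(\xi)$ on $\{1,\dots,\xi\}$. Then
$$\pi_\xi(\eta)\le2\eta^2|y_\eta|^2R(\eta)/R(\xi)^2.\tag{7}$$
Set $\Psi_0=1$ and, recursively,
$$\Psi_\xi=\bigoplus_{\eta\le\xi}\sqrt{\pi_\xi(\eta)}\,\Big(\frac{y_\eta}{|y_\eta|}\Big)^{\otimes\lfloor\xi/\eta\rfloor}\otimes\Psi_{\xi\bmod\eta}.$$
Terms with $y_\eta=0$ are zero. The vector $\Psi_\xi$ has norm one and transforms as stated.

Put $\Delta(\xi)=|\Psi_\xi(y)-\Psi_\xi(y')|$ and
$$u(\xi)^2=\xi^2R(\xi)^{-3/2}\sum_{\eta\le\xi}R(\eta)^{1/2}|y_\eta-y'_\eta|^2.$$
Taking an image measure does not increase Hellinger distance. So (2) and regularity give
$$\big|\sqrt{\pi_\xi}-\sqrt{\pi'_\xi}\big|^2\lesssim R(\xi)^{-1}\sum_{\eta\le\xi}\eta^2|y_\eta-y'_\eta|^2\lesssim u(\xi)^2.$$
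The $n$-th tensor power is $n$-Lipschitz on unit vectors. By (2) and (7), changing the tensor powers also contributes $O(u(\xi))$. Since $\xi\bmod\eta<\xi/2$,
$$\Delta(\xi)\le Cu(\xi)+\max_{\xi'<\xi/2}\Delta(\xi').$$
Regularity gives $u(\xi')\lesssim(\xi'/\xi)^{1/4}u(\xi)$ for $\xi'\le\xi$. Iterating, we obtain $\Delta(\xi)\lesssim u(\xi)$.

Finally, grouping the indices $\xi$ according to the dyadic size of $R(\xi)$ gives
$$\sum_{\xi\ge\eta}\xi^2|\tilde y_\xi|^2R(\xi)^{-3/2}\lesssim R(\eta)^{-1/2}.$$
Exchanging the sums in $\sum_\xi|\tilde y_\xi|^2u(\xi)^2$ finishes the proof. $\square$

**Proof of Proposition 2.** Write $x=x(\sigma)$. By Poisson summation,
$$N(\xi):=\sum_{\eta\in\mathbb Z}e^{-\pi\eta^2/\xi^2}|\hat\sigma(\eta)|^2=\xi\iint\sum_{n\in\mathbb Z}e^{-\pi\xi^2(t-t'+n)^2}d\sigma(t)\,d\sigma(t').$$
Thus $N(\xi)/\xi$ is nonincreasing. Since $|\hat\sigma(1)|\ge1/2$, the function $N$ is strictly increasing. Splitting the sum at $|\eta|=\xi$ gives
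$$N(\xi)\le1+2R_x(\xi)+e^{-3\pi/4}N(2\xi)\le1+2R_x(\xi)+\tfrac12N(\xi).$$
Hence $N\asymp R_x$ on $[1,\infty)$, and $x$ is regular.

Let $c_0^2=N(1)$ and $c_k^2=m_k^2(N(M^k)-N(M^{k-1}))$ for $k\ge1$, with $c_k>0$. Define $z_k=c_k\Psi_{M^k}(x)$. Then $w^k=N(M^k)/M^k$, so $z$ is admissible.

Regard $z$ as a sequence indexed by $\eta\ge1$, with $z_k$ in position $M^k$ and zeros elsewhere. Then $R_z\asymp R_x$, so $z$ is regular too. Define
$$S=\big(x_\eta\overline{\Psi_\eta(z)}\big)_{\eta\ge1}.$$
The transformation rules follow from Lemma 1.

Each $c_k$ is a weighted $\ell^2$ norm of $\hat\sigma$, and $\sum_km_k^2e^{-\pi\eta^2m_k^2}\lesssim\eta^{-2}$ for $\eta\neq0$. So $\sum_k|c_k-c'_k|^2\lesssim|x-x'|^2$. Lemma 1 with $y=x$ and $\tilde y=z$ then gives $|z-z'|\lesssim|x-x'|$. With $y=z$ and $\tilde y=x$, it gives
$$\big|\,|S-S'|-|x-x'|\,\big|\lesssim|z-z'|.$$
These two estimates prove the equivalence. $\square$

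#### A.2.3 Removing the offsets

Consider families $z=(z_{v,k})$ consisting of one admissible sequence for each vertex of a network. Write $(\psi\cdot z)_{v,k}=e(M^k\psi_v)z_{v,k}$.

**Proposition 3.** *For every network there is a map $\Phi_V$ from these families into a Hilbert space such that*
$$|\Phi_V(z)-\Phi_V(z')|^2\asymp D(z,z'):=\inf_{\psi\in\mathbb T^V}\big\{|z'-\psi\cdot z|^2+\mathrm{TV}(\psi)\big\}.$$

The construction uses a flow $r$ and an overflow $o$ that depend stably on the weights. Sums over $c$ below run over the children of $v$.

**Lemma 2.** *There are $C^1$ functions $r_v,o_v\ge0$ of $w\in(0,\infty)^V$ such that:*

1. *$w_v+\sum_cr_c=r_v+o_v$;*
2. *$r_v\le2b_v$, and $r_v\ge b_v$ whenever $o_v>0$;*
3. *$r$ and $o$ are nondecreasing in $w$, and $r(w/M)\ge r(w)/M$;*
4. *their derivatives in any direction $\dot w$ satisfy*
$$\sum_{o_v>0}\frac{\dot o_v^2}{o_v}+\sum_{v\ne\mathrm{root}}o_v\frac{\dot r_v^2}{b_v^2}\lesssim\sum_v\frac{\dot w_v^2}{w_v}.$$

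**Proof.** For $\tau\in[1,2]$, define from the leaves upward
$$A_v^\tau=w_v+\sum_cr_c^\tau,\qquad r_v^\tau=\min(A_v^\tau,\tau b_v),\qquad o_v^\tau=A_v^\tau-r_v^\tau.$$
Let $r,o$ be the averages of $r^\tau,o^\tau$ against the density $\chi(\tau)=6(\tau-1)(2-\tau)$. Properties 1 and 3, and the bound $r_v\le2b_v$, hold for each $\tau$.

The quantity $A_v^\tau$ is nondecreasing in $\tau$, and $A_v^\tau/\tau$ is strictly decreasing. If $o_v>0$, it follows that $A_v^1>b_v$, hence $r_v^\tau\ge b_v$ for all $\tau$. This proves property 2. It also shows that $A_v^\tau=\tau b_v$ for at most one $\tau$. We may therefore differentiate under the integral, and $r,o$ are $C^1$.

Fix $\tau$ outside these finitely many values. Call $v$ *saturated* if $A_v^\tau>\tau b_v$. Let $U_v$ consist of $v$ and of its descendants whose path to $v$ contains no saturated vertex, except possibly $v$. Put
$$\tilde w_v=w_v+\sum_{c\text{ saturated}}\tau b_c.$$
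Then $A_v^\tau=\tilde w(U_v)$ and $\dot A_v^\tau=\dot w(U_v)$. The sets $U_v$ are nested or disjoint, and those of saturated vertices are disjoint.

If $v$ is saturated, then $\partial_\tau(o_v^\tau/\tau)=-w(U_v)/\tau^2$. Otherwise this derivative is zero. Integration by parts gives
$$\int\chi^2\,\mathbf 1_{v\text{ sat.}}\,w(U_v)\,d\tau=\int(\tau^2\chi^2)'\,\frac{o_v^\tau}{\tau}\,d\tau\lesssim o_v.$$
By Cauchy–Schwarz,
$$\dot o_v^2\lesssim o_v\int\mathbf 1_{v\text{ sat.}}\sum_{u\in U_v}\frac{\dot w_u^2}{w_u}\,d\tau.$$
Disjointness now bounds the first sum in property 4.

For the second sum, fix $\tau$ again. If $v$ is saturated, then $\dot r_v^\tau=0$. Otherwise $\tilde w(U_v)\le2b_v$, so
$$|\dot r_v^\tau|/b_v\le2|\dot w(U_v)|/\tilde w(U_v).$$
Summing property 1 over $U_v$ and using $r_c\le2b_c$ gives $\sum_{u\in U_v}o_u\le2\tilde w(U_v)$.

We apply the dyadic Carleson embedding theorem. It states that, for a family of nested or disjoint sets with nonnegative coefficients satisfying $\sum_{U\subset U_0}c_U\le\omega(U_0)$ for each member $U_0$,
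$$\sum_Uc_U\Big|\frac1{\omega(U)}\int_U\phi\,d\omega\Big|^2\le4\int|\phi|^2d\omega.$$
With $\omega=\tilde w$ and $\phi=\dot w/\tilde w$, this yields
$$\sum_{v\ne\mathrm{root}}o_v(\dot r_v^\tau/b_v)^2\lesssim\sum_v\dot w_v^2/w_v.$$
Average over $\tau$ and apply Jensen's inequality. $\square$

***Construction of $\Phi_V$.*** Apply Lemma 2 to the weights $w^k_v$ given by (6), and call the results $r^k_v,o^k_v$. Quantities with index $k=-1$ are zero. Define
$$p_v^k=r_v^k-r_v^{k-1}/M,\qquad s_v^k=M^k|z_{v,k}|^2+o_v^{k-1}/M.$$
Since $w_v^k-w_v^{k-1}/M=M^k|z_{v,k}|^2$, Lemma 2 and admissibility give
$$s_v^k+\sum_cp_c^k=p_v^k+o_v^k,\tag{8}$$
$$0\le p_v^k\le2b_v,\qquad p_v^k\ge b_v/2\ \text{ if }o_v^k>0,\qquad o_v^{k+1}\le o_v^k.\tag{9}$$
Put $q_v^k=o_v^k/(o_v^k+p_v^k)$. It equals one at the root, and (9) implies
$$q_v^k\ge q_v^{k'}/4\qquad(k\le k').\tag{10}$$

A particle of level $k$ moves toward the root. It stops with probability $q_u^k$ at each vertex $u$ it visits, including its starting point. Let $\Pi_k(v,u)$ be the probability that it stops at $u$ when started at $v$. If a mass $s_v^k$ starts from each $v$, then by (8) a mass $o_u^k$ stops at $u$ and a mass $p_u^k$ leaves $u$.

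Let $\mathcal T(Y)=Y^{\otimes M}/(M|Y|^{M-1})$, with $\mathcal T(0)=0$. Define recursively
$$X_{v,k}=z_{v,k}\oplus\mathcal T(Y_{v,k-1}),\qquad Y_{u,k}=\bigoplus_v\sqrt{\Pi_k(v,u)}\,X_{v,k}.$$
By induction, $|X_{v,k}|^2=m_ks_v^k$ and $|Y_{v,k}|^2=m_ko_v^k$. Finally, set
$$\Phi_V(z)=\big(|z_{v,k}|\big)_{v,k}\oplus\Big(\frac{Y_{v,k}\otimes\overline{Y_{v,k}}}{|Y_{v,k}|}\Big)_{v,k},$$
where the quotient is zero if $Y_{v,k}=0$. This family is square summable, since $w^k\le w^0$.

We first vary the norms of the vectors $z_{v,k}$.

**Lemma 3.** *If each $z'_{v,k}$ is a positive multiple of $z_{v,k}$, then $|\Phi_V(z)-\Phi_V(z')|\lesssim|z-z'|$.*

**Proof.** Join $z$ to $z'$ by interpolating the squared norms linearly, with fixed directions. The path is admissible. Its speed at time $t\in(0,1)$ is $\lesssim|z-z'|/\sqrt{\min(t,1-t)}$, so its length is $\lesssim|z-z'|$. The map $Y\mapsto Y\otimes\bar Y/|Y|$ is Lipschitz. It therefore suffices to prove $\sum_{v,k}|\dot Y_{v,k}|^2\lesssim|\dot z|^2$ almost everywhere.

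Property 4 and (9) show that $\sqrt{q_v^k}$ and $\sqrt{1-q_v^k}$ are Lipschitz along the path. Hence so are all the $X_{v,k}$ and $Y_{v,k}$. Each $Y=Y_{v,k}$ has real coordinates in a fixed orthonormal system, so the derivative of $Y/|Y|$ is orthogonal to $Y$. It follows that $|\frac{d}{dt}\mathcal T(Y)|^2\le|\dot Y|^2/M$.

Since $\sum_u\Pi_k(v,u)=1$, we obtain
$$\sum_u|\dot Y_{u,k}|^2\le\sum_v|\dot z_{v,k}|^2+\frac1M\sum_v|\dot Y_{v,k-1}|^2+m_k\mathcal F_k,\tag{11}$$
where
$$\mathcal F_k=\sum_{v,u}s_v^k\Big(\frac d{dt}\sqrt{\Pi_k(v,u)}\Big)^2.$$
Decompose this Fisher information over the successive stopping decisions. The mass arriving at $u$ is $o_u^k+p_u^k$, so, almost everywhere,
$$\mathcal F_k=\frac14\sum_{u\ne\mathrm{root},\ o_u^k>0}\frac{o_u^kp_u^k}{o_u^k+p_u^k}\Big(\frac{\dot o_u^k}{o_u^k}-\frac{\dot p_u^k}{p_u^k}\Big)^2.$$
By (9) and property 4, $\mathcal F_k\lesssim\mathcal I_k+\mathcal I_{k-1}$, where
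$$\mathcal I_k=\sum_v\frac{(\dot w_v^k)^2}{w_v^k}\le4m_k\sum_v\sum_{i\le k}M^{2i}|\dot z_{v,i}|^2.$$
Thus $\sum_km_k\mathcal F_k\lesssim|\dot z|^2$. Summing (11) over $k$ finishes the proof. $\square$

***Families with equal norms.*** In the next three lemmas we assume that $|z'_{v,k}|=|z_{v,k}|$ for all $v,k$. Choose random variables $\theta_{v,k}\in\mathbb T$ with
$$\langle z'_{v,k},z_{v,k}\rangle=|z_{v,k}|^2\,\mathbb E\,e(\theta_{v,k}).$$
Write $[\Theta]$ for the law of $\Theta$, and $\Theta^*$ for a sum of $M$ independent copies of $\Theta$. Define laws recursively by
$$\begin{aligned}s_v^k[\Lambda_{v,k}]&=M^k|z_{v,k}|^2[\theta_{v,k}]+\frac{o_v^{k-1}}M[\Theta^*_{v,k-1}],\\(o_v^k+p_v^k)[\Theta_{v,k}]&=s_v^k[\Lambda_{v,k}]+\sum_cp_c^k[\Theta_{c,k}].\end{aligned}\tag{12}$$
Thus a particle starting at $v$ carries a phase $\Lambda_{v,k}$, and $\Theta_{u,k}$ is the phase of a particle arriving at $u$. In particular,
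$$o_u^k[\Theta_{u,k}]=\sum_vs_v^k\Pi_k(v,u)[\Lambda_{v,k}].$$
Put $\zeta_{v,k}=\mathbb E\,e(\Theta_{v,k})$. By induction, $\langle Y'_{v,k},Y_{v,k}\rangle=m_ko_v^k\zeta_{v,k}$. Therefore
$$\mathcal E:=\tfrac12|\Phi_V(z)-\Phi_V(z')|^2=\sum_{v,k}m_ko_v^k\,(1-|\zeta_{v,k}|^2).$$

For a continuous real function $\phi$ on $\mathbb T$, define
$$\begin{aligned}A_v(\alpha)&=\sum_k|z_{v,k}|^2\,\mathbb E\phi(\theta_{v,k}-M^k\alpha),\\Q_v(\alpha)&=\sum_km_kp_v^k\,\mathbb E\phi(\Theta_{v,k}-M^k\alpha),\\L_v(\alpha)&=\sum_km_ko_v^k\Big[\mathbb E\phi(\Theta_{v,k}-M^k\alpha)-M^{-2}\,\mathbb E\phi(\Theta^*_{v,k}-M^{k+1}\alpha)\Big].\end{aligned}$$
By (12), $A_v+\sum_cQ_c=Q_v+L_v$. Hence, for every $\psi$,
$$\sum_vA_v(\psi_v)=\sum_v\big(L_v(\psi_v)+Q_v(\psi_v)-Q_v(\psi_{v^+})\big).\tag{13}$$
The $Q$-terms at the root are zero.

**Lemma 4.** *$\mathcal E\lesssim|z-z'|^2$.*

**Proof.** Take $\phi(t)=1-\cos2\pi t$ and $\psi=0$ in (13). The left side is $\frac12|z-z'|^2$. For $|\zeta|\le1$, the inequalities $1-|\zeta|^M\le M(1-|\zeta|)$ and $1-\cos Mt\le M^2(1-\cos t)$ give
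$$1-\operatorname{Re}\zeta-M^{-2}(1-\operatorname{Re}\zeta^M)\ge(1-1/M)(1-|\zeta|).$$
So the right side is at least $\mathcal E/4$. $\square$

**Lemma 5.** *If $z'=\psi\cdot z$, then $\mathcal E\lesssim\mathrm{TV}(\psi)$.*

**Proof.** Here $\theta_{v,k}=M^k\psi_v$. Define
$$\Xi_k^{3/2}=m_k\sum_vo_v^k\,\mathbb E\|\Theta_{v,k}-M^k\psi_v\|^{3/2},$$
$$\gamma_k^{3/2}=m_k\sum_{v,u}s_v^k\Pi_k(v,u)\,\|M^k(\psi_v-\psi_u)\|^{3/2}.$$
In passing from level $k-1$ to level $k$, the weight $m_{k-1}o_v^{k-1}$ is multiplied by $M^{-2}$. Adding $M$ copies of a phase multiplies its $3/2$-moment by at most $M^{3/2}$. Minkowski's inequality therefore gives $\Xi_k\le M^{-1/3}\Xi_{k-1}+\gamma_k$. Hence
$$\mathcal E\lesssim\sum_k\Xi_k^{3/2}\lesssim\sum_k\gamma_k^{3/2}.$$

Give the edge above $v$ the length $\varepsilon_v=\|\psi_v-\psi_{v^+}\|$, and let $\mathrm{len}$ denote path length. With $H(t)=\min(1,t^{3/2})$,
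$$\|M^k(\psi_v-\psi_u)\|^{3/2}\le H(M^k\,\mathrm{len}(v,u)).$$
Express the right side as an integral of $H'$ along the path, measuring length from $u$. The mass crossing the edge above $v$ is at most $2b_v$. We obtain
$$\gamma_k^{3/2}\le\sum_{v\ne\mathrm{root}}2b_v\int_0^{\varepsilon_v}\sum_u\Pi_k(v^+,u)\,H'\big(M^k(t+\mathrm{len}(v^+,u))\big)\,dt.\tag{14}$$
It remains to show that, for fixed $v$ and $t>0$, the integrand has a bounded sum over $k$.

Let $W_n$ consist of the vertices $u$ on the path from $v^+$ to the root for which $m_{n+1}<t+\mathrm{len}(v^+,u)\le m_n$. The factor $H'$ in (14) is at most $\frac32M^{-d/2}$ on $W_{k+d}$ for $d\ge0$, and vanishes elsewhere.

Fix $d$ and put $a_k=\min(1,\sum_{u\in W_{k+d}}q_u^k)$. Only finitely many $a_k$ are nonzero. Before it reaches $W_{k+d}$, a particle crosses every $W_{k'+d}$ with $k'>k$. By (10),
$$\sum_k\Pi_k(v^+,W_{k+d})\le\sum_ka_k\exp\Big(-\frac14\sum_{k'>k}a_{k'}\Big)\lesssim1.$$
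Summing against $M^{-d/2}$ completes the proof. $\square$

**Lemma 6.** *$D(z,z')\lesssim\mathcal E$.*

**Proof.** We use (13) with $\phi(t)=\|t\|^2$. Its left side is then comparable to $|z'-\psi\cdot z|^2$. Put
$$\delta_{v,k}^2=1-|\zeta_{v,k}|+|\zeta_{v,k}^M-\zeta_{v,k+1}|^2,\qquad\mathcal E_v=\sum_km_ko_v^k\delta_{v,k}^2.$$

*Step 1: $\sum_v\mathcal E_v\lesssim\mathcal E$.* By (12), $\zeta_{v,k}$ is a weighted mean of $\mathbb E\,e(\theta_{v,k})$, $\zeta_{v,k-1}^M$ and the $\zeta_{c,k}$. Their weighted sum of squared deviations from this mean gives
$$\frac{o_v^{k-1}}M|\zeta_{v,k-1}^M-\zeta_{v,k}|^2\le s_v^k+\sum_cp_c^k|\zeta_{c,k}|^2-(o_v^k+p_v^k)|\zeta_{v,k}|^2.$$
Summed over $v$, the right side equals $\sum_vo_v^k(1-|\zeta_{v,k}|^2)$. Multiply by $m_k$ and sum over $k$.

*Step 2: reduction to one vertex.* Fix an integer $n_0$. We claim that for each $v$ and each $\alpha_0\in\mathbb T$ there is $\alpha\in\mathbb T$ with
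$$L_v(\alpha)\lesssim\mathcal E_v+m_{n_0}o_v^0,\qquad Q_v(\alpha_0)-Q_v(\alpha)\ge\frac{b_v\|\alpha-\alpha_0\|}{256M}.\tag{15}$$
Given the claim, choose $\psi_v=\alpha$ from the root downward, with $\alpha_0=\psi_{v^+}$ and with $\alpha_0=0$ at the root. Then (13) gives
$$|z'-\psi\cdot z|^2+\mathrm{TV}(\psi)\lesssim\mathcal E+m_{n_0}\sum_vo_v^0.$$
The lemma follows on letting $n_0\to\infty$. We now prove (15), omitting the index $v$ where no confusion is possible.

*Step 3: the terms of $L$.* Write $\zeta_k=|\zeta_k|e(\omega_k)$. Then $|e(M\omega_k)-\zeta_{k+1}|\lesssim\delta_k$, and
$$\mathbb E\|\Theta_k-\omega_k\|^2\lesssim\delta_k^2,\quad\|M\omega_k-\omega_{k+1}\|\lesssim\delta_k,\quad\mathbb E\|\Theta_{k+1}-M\omega_k\|^2\lesssim\delta_k.\tag{16}$$
The $k$-th bracket in $L(\alpha)$ is always at most one. It is at most $C\delta_k^2$ if
$$\|\omega_k-M^k\alpha\|\le1/(4M).\tag{17}$$
Indeed, represent $\Theta_k-M^k\alpha$ by $a+U$, where $|a|\le1/(4M)$, $|U|\le1/2$ and $\mathbb EU^2\lesssim\delta_k^2$. The sum of $M$ independent copies of $a+U$ is bounded, and it lies in $[-1/2,1/2]$ except with probability $O(\delta_k^2)$. Hence
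$$\mathbb E\|\Theta_k^*-M^{k+1}\alpha\|^2\ge M^2(a+\mathbb EU)^2-C\delta_k^2.$$
The bracket is thus at most $\operatorname{Var}U+C\delta_k^2$.

*Step 4: a common phase for the first levels.* Let $\epsilon>0$ be a small universal constant. Let $n$ be the least index such that
$$n=n_0,\quad\text{or}\quad o^n=0,\quad\text{or}\quad\sum_{i\le n}m_i\delta_i^2>\epsilon^2m_n.$$
Since $o^k$ is nonincreasing,
$$\sum_{k\ge n}m_ko^k\le2\epsilon^{-2}\mathcal E_v+2m_{n_0}o^0.\tag{18}$$
If $n=0$, take $\alpha=\alpha_0$. Otherwise $\sum_{i<n}m_i\delta_i^2\le\epsilon^2m_{n-1}$, and $p^k\ge b/2$ for $k<n$.

Set $t_0=\omega_0$. Let $t_{i+1}$ be a solution of $M^{i+1}t_{i+1}=\omega_{i+1}$ nearest to $t_i$. By (16), $\|t_{i+1}-t_i\|\lesssim m_i\delta_i$. Put $t=t_{n-1}$ and $e_k=(\mathbb E\|\Theta_k-M^kt\|^2)^{1/2}$. For $k<n$,
$$\|\omega_k-M^kt\|+e_k\lesssim\sum_{i=k}^{n-1}M^{k-i}\delta_i\lesssim\epsilon.$$
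Young's convolution inequality gives $\sum_{k<n}m_ke_k^2\lesssim\epsilon^2m_n$. The last estimate in (16) gives $e_n^2\lesssim\epsilon$. We can therefore fix $\epsilon$ so that
$$\|\omega_k-M^kt\|+e_k\le\frac1{16M}\quad(k<n),\qquad\sum_{k\le n}m_ke_k^2\le\frac{m_n}{M^2}.\tag{19}$$
Every $\alpha$ with $\|\alpha-t\|\le m_n/8$ now satisfies (17) for all $k<n$. By (18), it satisfies the first part of (15).

*Step 5: the decrease of $Q$.* Let $\Delta=\|\alpha_0-t\|$. If $\Delta\le m_n/8$, take $\alpha=\alpha_0$. Otherwise choose $\alpha\in\alpha_0+m_{n+1}\mathbb Z$ with $\|\alpha-t\|\le m_{n+1}/2$.

The terms with $k>n$ are the same in $Q(\alpha)$ and $Q(\alpha_0)$. By (9) and (19), the remaining terms of $Q(\alpha)$ add up to at most
$$4b\sum_{k\le n}m_k\Big(\tfrac14M^{2(k-n-1)}+e_k^2\Big)\le\frac{6bm_n}{M^2}\le\frac{48b\Delta}{M^2}.$$
Let $k$ be the largest index in $\{0,\dots,n-1\}$ with $M^k\Delta\le1/2$. Then $M^k\Delta\ge1/(8M)$. The $k$-th term of $Q(\alpha_0)$ is at least
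$$\frac{m_kb}2(M^k\Delta-e_k)^2\ge\frac{b\Delta}{64M}.$$
Since $M=2^{13}$, we obtain $Q(\alpha_0)-Q(\alpha)\ge b\Delta/(128M)$. As $\|\alpha-\alpha_0\|\le2\Delta$, this proves (15). $\square$

**Proof of Proposition 3.** For arbitrary admissible families $z,z'$, put $z''_{v,k}=|z_{v,k}|\,z'_{v,k}/|z'_{v,k}|$. This family is admissible, and $|z'-z''|\le|z'-\psi\cdot z|$ for every $\psi$. Apply Lemmas 5, 4 and 3 to the successive pairs in
$$z,\quad\psi\cdot z,\quad z'',\quad z'.$$
This gives $|\Phi_V(z)-\Phi_V(z')|^2\lesssim D(z,z')$.

Conversely, the first component of $\Phi_V$ gives $|z'-z''|\le|\Phi_V(z)-\Phi_V(z')|$. By Lemma 3, $|\Phi_V(z)-\Phi_V(z'')|\lesssim|\Phi_V(z)-\Phi_V(z')|$. Lemma 6 then yields
$$D(z,z')\le2D(z,z'')+2|z'-z''|^2\lesssim|\Phi_V(z)-\Phi_V(z')|^2.\qquad\square$$

### A.3 Proof of Theorem 2

If $\Gamma$ is an arc with endpoints $p,q$, join them by a segment of length $\rho(p,q)$. With the glued metric, the resulting closed curve has $B$-bounded turning and contains $\Gamma$ isometrically. After rescaling, we may thus assume that $\Gamma$ is closed and has diameter one.

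With the notation of Propositions 1–3, set
$$\Phi_J(f)=\big(\sqrt{a_v}\,S(\sigma_v(f))\big)_v\oplus\Phi_V\Big(\big(\sqrt{a_v}\,z(\sigma_v(f))\big)_v\Big).$$
Propositions 2 and 3 give $|\Phi_J(f)-\Phi_J(g)|^2\asymp D_J(f,g)$. Proposition 1 therefore gives the required estimates for measures with $P$ equal atoms outside $Z$, up to an additive error $O(4^{-J})$.

Any finite family of probability measures can be approximated in the distance $\mathrm{MK}_{\rho^2}^{1/2}$ by such measures, with a common $P$. Let $J\to\infty$, apply the compactness principle, and multiply the resulting map by a universal constant. $\square$

### A.4 Proof of Theorem 1

Suppose that (1) holds, and let $s\le t$ be nonzero distances in $\Omega$. Two points at distance $t$ are joined by $\lceil t/s\rceil\le2t/s$ steps of length at most $s$. The triangle inequality for the images of the Dirac masses gives $h(t)\le4K(t/s)^2h(s)$. Thus $\kappa(h)\le4K(h)$.

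Conversely, assume $\kappa(h)<\infty$. Put $\tilde h(0)=0$ and, for $t>0$,
$$\tilde h(t)=\inf_sh(s)\max(1,t^2/s^2),$$
where $s$ ranges over the nonzero distances in $\Omega$. The function $\tilde h$ is nondecreasing, and $\tilde h(t)/t^2$ is nonincreasing. On the distances of $\Omega$ it satisfies $h/\kappa(h)\le\tilde h\le h$.

The functions $h_n(t)=\min(\tilde h(t),nt^2)$ have the same two monotonicity properties and are continuous. Hence $\sqrt{h_n}$ is subadditive, and on a circle of any length $\sqrt{h_n(d)}$ is a metric of $1$-bounded turning. Theorem 2 gives (1) for $h_n$ with a universal constant.

As $h_n\uparrow\tilde h$, weak compactness of the set of couplings gives $\mathrm{MK}_{h_n}\uparrow\mathrm{MK}_{\tilde h}$. The compactness principle therefore gives (1) for $\tilde h$ on every circle.

Every bounded subset of the line is isometric to a subset of a long circle. Compactly supported measures are dense for $\mathrm{MK}_{\tilde h}^{1/2}$ among the measures considered, as one sees by moving the tails to the origin. So the estimate holds on the line too, and it holds on sets of bins by restriction. Multiplying the embedding by $\sqrt{\kappa(h)}$ gives $K(h)\le C\kappa(h)$. $\square$
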